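# A Cube-Root Law for the Robustness of Affine Equivariant Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite estimator applies one estimator to each of $n$ groups of $k$ points in $\mathbb R^d$, and a second estimator to the results. Tang and Phillips showed that worst-case breakdown points multiply under composition. We ask what happens at a typical sample when the second estimator is affine equivariant. On Gaussian data each stage can have breakdown point $1/2$ on the input it receives, which suggests $1/4$ for the composite. We show that, over all continuous equivariant first stages, the best possible value is instead $\Theta(1/d+k^{-1/3})$, for every $d\le\exp(k^{1/3}/10)$. When $k\gg d^3$ it is asymptotic to $1/(2(d+1))$. The governing quantity is a version of the onto-breakdown point in which the target is an affine subspace. We also treat longer compositions, the $L_1$-median, and discontinuous first stages.

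## 1 Introduction

Data that arrive in groups are often summarized twice, first within each group and then across groups. For multivariate data it is natural to make the second step affine equivariant, so that it does not depend on the coordinates in which the summaries are reported. Many standard robust estimators have this property, including the minimum covariance determinant (MCD) and Stahel–Donoho estimators.

How much contamination can such a procedure survive? Earlier work points in two directions.

- Tang and Phillips [15] prove that the breakdown point of a composite is at least the product of the individual breakdown points. Under mild conditions equality holds when the first stage's breakdown point equals its *onto-breakdown point*, the cost of forcing an arbitrary output. Special cases appear for the remedian [14] and in distributed learning [7].
- On samples in general position, affine equivariant location estimators can have breakdown point tending to $1/2$ [5, 11].
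- On some degenerate samples no affine equivariant location estimator exceeds $1/(d+1)$ [4]. Related barriers for worst-case distributions appear in [3].

The definition in [15] ranges over all data sets, so it is governed by the degenerate ones. Degenerate samples have probability zero, however, and the figure usually quoted for an estimator is its breakdown point in general position.

**Composition at a sample.** We therefore ask for the breakdown point of a composite estimator on well-behaved random data. With Gaussian groups the first-stage outputs are almost surely in general position. Both stages can then have breakdown point $1/2$. Can the composite reach $1/4$, or does it fall to the worst-case product $1/(2(d+1))$?

### 1.1 An Example

Take $d=2$ and large groups. Every group estimate lies near the true center, and a few replacements move it to a chosen nearby point. The adversary can thus place the estimates at the three corners of a tiny triangle, using a vanishing fraction of the data. By affine equivariance, the final estimate must follow one of the corners when that corner is dragged away. Dragging it costs half the points in a third of the groups. So the composite breaks at about $1/6$.

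In high dimension, arranging a full simplex becomes expensive. The adversary can instead arrange a simplex in a $j$-dimensional projection. The arrangement costs about $\sqrt{j/k}$ and the dragging costs about $1/j$. These balance at $j=k^{1/3}$.

### 1.2 Main Results

- In Subsection 2.1 we define $\kappa_j$, the cost of moving the first stage onto a flat of codimension $j$. Theorem 1 bounds the composite breakdown point by $\kappa_j$ plus a product term. Theorem 2 is a converse: it builds an affine equivariant second stage that is robust whenever such flats are hard to reach.
- Our main result, Theorem 3, determines the optimal breakdown point as $\Theta(1/d+k^{-1/3})$ for $d\le\exp(k^{1/3}/10)$. The worst-case product is asymptotically exact when $k\gg d^3$. In this range of dimensions it can be beaten by an unbounded factor when $k\ll d^3$.
- With $L$ levels and large groups, the optimum is $1/(2(d+1)^{L-1})$ (Theorem 4).
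- In Section 3 we show that an $L_1$-median first stage gives $\Theta(1/d+(dk)^{-1/3}+1/k)$. We also show that without continuity the cube-root attack still causes any polynomially large error, at a logarithmic extra cost.

The simplex obstruction is due to Davies and Gather [4], and our second stage is a variant of Stahel–Donoho outlyingness [5]. Concentration of measure was used for poisoning in [12], to force events of positive probability. We need to force a null event. Our Lemma 1, which does so, is a Hamming-distance relative of the waist inequalities of Gromov [8] and of their version for odd maps [1].

## 2 Robustness of Composition at a Random Sample

### 2.1 Formal Definitions

Estimators are Borel maps from multisets in $\mathbb R^d$ to $\mathbb R^d$. Given groups $P_1,\dots,P_n$ of size $k$, the $E_1$-$E_2$ estimator is
$$E=E_2\big(E_1(P_1),\dots,E_1(P_n)\big).$$
All $nk$ points are independent standard Gaussians, and $P=\{x_1,\dots,x_k\}$ denotes one group. A *flat* is an affine subspace, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. Constants in $O,\Omega,\Theta$ are absolute.

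**Equivariance.** Throughout, $E_1$ commutes with translations and $E_2$ commutes with all invertible affine maps. We call $E_1$ *regular* if it is continuous and commutes with every point reflection $x\mapsto 2y-x$. Examples are the mean, the coordinatewise median and, for odd $k$, the $L_1$-median.

**Sample Breakdown Point.** Let $b_n$ be the least $m$ such that $E$ is unbounded over the data sets obtained by replacing at most $m$ of the $nk$ points. Define
$$\beta(E)=\liminf_{n\to\infty}\frac{\mathbb E\,b_n}{nk}.$$
Changing one data point changes $b_n$ by at most one, so $b_n/(nk)$ concentrates around its mean. Let $\beta^*(d,k)$ be the supremum of $\beta(E)$ over regular $E_1$ and affine equivariant $E_2$.

**Breakdown and Onto-Breakdown of the First Stage.** In the spirit of [15], let $g$ be the largest number of replacements under which $E_1$ stays bounded, from every starting group. Let $f\le k$ be the least number that suffices to move $E_1$ from any group to any value.

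The coordinatewise median and the $L_1$-median have $g+1=\lceil k/2\rceil$ [11]. Every regular estimator has $f\le\lceil k/2\rceil$, since that many replacements make a group symmetric about any given point.

**Onto-Cost of a Flat.** Let $c(P,F)$ be the least number of replacements in $P$ that puts $E_1$ in the flat $F$. It changes by at most one when a point of $P$ changes. For $1\le j\le d$ define
$$\kappa_j=\inf_{\operatorname{codim}F=j}\ \frac{\mathbb E\,c(P,F)}{k}.$$
For $m\le g$, let $R_m(P)$ be the closure of the set of values of $E_1$ reachable with at most $m$ replacements. This set is compact. The counts $b_n$ and $c$ have analytic sublevel sets, so their expectations are well defined.

We use three standard facts; see [2] for the first two.

- **(a)** A function of independent variables with bounded differences $c_i$ is subgaussian about its mean, with variance proxy $\frac14\sum c_i^2$.
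- **(b)** The maximum of $N$ centered subgaussian variables with proxy $v$ has expectation at most $\sqrt{2v\log N}$.
- **(c)** The mean $\bar x\sim\mathcal N(0,I/k)$ is independent of the residuals $x_i-\bar x$, and $E_1(P)-\bar x$ is a function of the residuals. In particular $E_1(P)$ has a density.

### 2.2 Robustness of $E_1$-$E_2$ Estimators

**Theorem 1.** *For every affine equivariant $E_2$ and every $1\le j\le d$,*
$$\beta(E)\le\kappa_j+\frac{f}{k}\cdot\frac1{j+1}.$$

*Proof.* Fix a flat $F$ of codimension $j$ and $\eta>0$. Choose affinely independent vectors $v_0,\dots,v_j$ normal to $F$, each of length at most $\eta$, and put $F_l=F+v_l$. We have $c(P,F_l)=c(P-v_l,F)$. The group $P-v_l$ can be coupled with a standard Gaussian group so that on average at most $k\eta$ points differ. Hence
$$\mathbb E\,c(P,F_l)\le\mathbb E\,c(P,F)+k\eta.$$

Divide the groups in advance into classes $0,\dots,j$ of size at most $\lceil n/(j+1)\rceil$. Edit each group of class $l$ as cheaply as possible so that its output $y_i$ lies in $F_l$. Let $\theta=E_2(y_1,\dots,y_n)$.

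Let $\lambda_l$ be the affine function equal to $1$ on $F_l$ and $0$ on the other $j$ flats. These functions sum to $1$, so $\lambda_l(\theta)\ne0$ for some $l$. For all $w$ outside a hyperplane, the affine map
$$x\mapsto x+\lambda_l(x)\,w \tag{1}$$
is invertible. It moves the outputs of class $l$ to $y_i+w$ and fixes all the others.

Each value $y_i+w$ can be produced from the original group with $f$ replacements. The composite then returns $\theta+\lambda_l(\theta)w$, which is unbounded in $w$. Therefore
$$\mathbb E\,b_n\le n\big(\mathbb E\,c(P,F)+k\eta\big)+f\lceil n/(j+1)\rceil .$$
Divide by $nk$, let $n\to\infty$, and optimize over $\eta$ and $F$. ∎

*Remark 1.* Suppose $E_2$ is the Tukey median. It is a centerpoint [6], so it lies in the convex hull of any more than $dn/(d+1)$ of its inputs. This gives the product bound
$$\beta(E)\ge\frac{g+1}{k}\cdot\frac1{d+1}. \tag{2}$$

To improve on (2) we cannot appeal to general position, since the adversary may be able to put all the outputs on one hyperplane. We need a second stage that tolerates degeneracy in up to $j-1$ directions.

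**Theorem 2.** *Let $E_1$ be continuous and $0\le m\le g$. Suppose every flat of codimension $j$ meets $R_m(P)$ with probability at most $1/4$. Then some affine equivariant $E_2$ satisfies*
$$\beta(E)\ge\frac1{3k}\min\Big\{m+1,\ \frac{g+1}{j}\Big\}.$$

*Proof.* Put $h=\lceil n/(3j)\rceil-1$, so that $jh<n/3$. Given inputs $y_1,\dots,y_n$, call an affine function $\varphi$ *small* if $|\varphi(y_i)|\le1$ for all but at most $h$ indices. Define
$$\operatorname{out}(y)=\sup\{|\varphi(y)|:\varphi\text{ is small}\}\in[1,\infty].$$
Let $E_2$ be the average of the inputs that minimize $\operatorname{out}(y_i)$. This estimator is affine equivariant.

*Step 1: no flat is reachable by many groups.* Write $C_i=R_m(P_i)$. Choose $r$ with $\Pr(C_i\not\subset B_r)\le0.01$. Since $C_i$ is compact, each flat $F$ of codimension $j$ has a $\delta_F>0$ with
$$\Pr\big(\operatorname{dist}(C_i,F)<\delta_F\big)\le0.26.$$
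For every flat $F'$ close enough to $F$, the set $F'\cap B_r$ lies within distance less than $\delta_F$ of $F$. The flats meeting $B_r$ form a compact space, so finitely many such neighborhoods cover them.

By the strong law of large numbers, almost surely for all large $n$, no flat of codimension $j$ meets more than $n/3$ of $C_1,\dots,C_n$. Fix such a sample. By compactness there is a $\delta>0$ such that no such flat comes within $\delta$ of more than $n/3$ of these sets. Also fix $\rho>0$ with $R_g(P_i)\subset B_\rho$ for all $i\le n$.

Now replace fewer than $\frac n3\min\{m+1,(g+1)/j\}$ points, and let $y_i$ be the resulting outputs. Then $y_i\in C_i$ for more than $2n/3$ indices, and $y_i\in B_\rho$ for all but at most $h$ indices.

*Step 2: some input has bounded outlyingness.* Set $\Lambda=2^{j+1}/\delta$ and $K=1+2^j+2\rho\Lambda$. Suppose, for a contradiction, that every $i$ has a small function $\varphi_i$ with $|\varphi_i(y_i)|>K$. Let $u_i$ be the gradient of $\varphi_i$.

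Run Gram–Schmidt with pivoting on the $u_i$. At step $l$, select the vector farthest from the span of $e_1,\dots,e_{l-1}$. Let $a_l$ be its distance from that span and $e_l$ its normalized residual. Stop after $j$ steps, or earlier if all remaining distances are at most $\Lambda$. If $t$ steps are performed, then $a_l>\Lambda$ and $|u_i\cdot e_l|\le a_l$ for all $i$ and all $l\le t$.

Let $W$ be the set on which the $t$ selected functions have absolute value at most $1$. It contains all but at most $th$ inputs. For $x,x'\in W$ and $z=x-x'$, the $l$th selected function gives
$$a_l|e_l\cdot z|\le2+\sum_{p<l}a_p|e_p\cdot z|.$$
By induction,
$$a_l|e_l\cdot z|\le2^l. \tag{3}$$

If $t=j$, then (3) places $W$ within $2^{j+1}/\Lambda=\delta$ of a flat of codimension $j$. But $W$ meets more than $2n/3-jh>n/3$ of the $C_i$, contrary to Step 1.

So $t<j$, and each $u_i$ is within $\Lambda$ of the span of $e_1,\dots,e_t$. Since $(t+2)h<n$, we can choose an input $y_i\in W\cap B_\rho$, and then an input $x\in W\cap B_\rho$ with $|\varphi_i(x)|\le1$. By (3),
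$$|\varphi_i(y_i)|\le1+|u_i\cdot(y_i-x)|\le1+\sum_{l\le t}2^l+2\rho\Lambda\le K.$$
This is the required contradiction.

*Step 3: conclusion.* For every unit vector $u$, the function $x\mapsto u\cdot x/\rho$ is small. Hence $\|y\|\le\rho\operatorname{out}(y)$ for all $y$, and Step 2 gives $\|E\|\le\rho K$. This bound does not depend on the replacements. Fatou's lemma completes the proof. ∎

### 2.3 The Cube-Root Law

It remains to find how expensive a flat can be. We begin with a bound for all regular estimators.

**Lemma 1.** *Every regular $E_1$ has $\kappa_j\le11\sqrt{j/k}$.*

*Proof.* We may assume $j\le k$. Let $F$ be the kernel of a surjective linear map $\pi:\mathbb R^d\to\mathbb R^j$. For $t\in[-1,1]^k$ write $tP=\{t_1x_1,\dots,t_kx_k\}$. Let $\Sigma$ be the set of vectors in $\{\pm1\}^k$ with at most $j$ sign changes.

We use the parametrization familiar from the Hobby–Rice theorem [10]. Given $u$ in the sphere $S^j$, cut $[0,k]$ into consecutive intervals of lengths $ku_0^2,\dots,ku_j^2$. Consider the step function equal to $\operatorname{sign}u_l$ on the $l$th interval, and let $t_i(u)$ be its integral over $[i-1,i]$.

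The map $u\mapsto\pi E_1(t(u)P)$ is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At that zero, $t(u)$ differs from a member of $\Sigma$ in at most $j$ entries. Thus for every $P$,
$$\min_{\sigma\in\Sigma}c(\sigma P,F)\le j. \tag{4}$$

Put $Z_\sigma=\mathbb E\,c(P,F)-c(\sigma P,F)$. We bound $\mathbb E\max_\sigma Z_\sigma$ by chaining. Since $\sigma P$ has the law of $P$, each $Z_\sigma$ is centered, with proxy $k/4$ by (a).

Suppose $\sigma$ and $\sigma'$ differ in $s$ entries, and condition on the points at the other entries. By symmetry $Z_\sigma-Z_{\sigma'}$ has conditional mean zero. It depends on $s$ independent points, with differences bounded by $2$. So it is subgaussian with proxy $s$.

For $r\ge0$, split the indices into at most $j4^r$ consecutive blocks of length at most $\lceil k/(j4^r)\rceil$. Let $\sigma^{(r)}$ repeat the first sign of each block throughout that block. Then $\sigma^{(r)}$ differs from $\sigma$ in at most $k4^{-r}$ entries, and it equals $\sigma$ for large $r$. The number of possible vectors $\sigma^{(r)}$ is at most
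$$2(e4^r)^j\le e^{j(1.7+1.4r)}.$$
Consecutive approximations $\sigma^{(r-1)}$ and $\sigma^{(r)}$ differ in at most $5k4^{-r}$ entries. Applying (b) to the first term and to each increment, and then Jensen's inequality, gives
$$\mathbb E\max_\sigma Z_\sigma\le\sqrt{jk}\Big(\sqrt{0.85}+\sum_{r\ge1}2^{-r}\sqrt{20+28r}\Big)\le\sqrt{jk}\,\big(\sqrt{0.85}+\sqrt{76}\big)<10\sqrt{jk}.$$
With (4), this yields $\mathbb E\,c(P,F)\le j+10\sqrt{jk}\le11\sqrt{jk}$. ∎

For the converse we need one estimator for which *every* flat of codimension $k^{1/3}$ is this expensive, even when $d$ is much larger than $k$. We extract from each group a string of signs that is hard to change much. We then use that string to displace the median in a generic way.

**Lemma 2.** *There are absolute constants $a>0$ and $k_0$ with the following property. Let $k\ge k_0$, $j=\lfloor k^{1/3}\rfloor$, $m=\lfloor a\sqrt{jk}\rfloor$ and $j\le d\le\exp(k^{1/3}/10)$. Then some regular $E_1$ with $g+1=\lceil k/2\rceil$ satisfies the hypothesis of Theorem 2.*

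*Proof.* Let $\operatorname{med}(P)$ be the coordinatewise median and $\tau(P)$ its first coordinate. Let $\xi_i$ be the first coordinate of $x_i$.

For $1\le l\le j$, let $\psi_l$ be the odd function whose restriction to $[0,\infty)$ is the symmetric tent of height $1$ over $[(l-1)/j,\,l/j]$. Note that $\sum_l|\psi_l|\le1$. Put
$$G_l(P,t)=\sum_{i=1}^k\psi_l(\xi_i-t).$$
Let $s(P)\in[-1,1]^j$ have entries $G_l(P,\tau(P))$, clipped to $[-1,1]$. The map $s$ is continuous, odd and translation invariant. So for any odd continuous $\Psi:[-1,1]^j\to\mathbb R^d$, the estimator
$$E_1(P)=\operatorname{med}(P)+\Psi(s(P))$$
is regular. It has the same $g$ as the median, because $\Psi$ is bounded.

Let $\sigma$ be the vector of signs of $G_l(P,0)$, with zeros decided by fair coins. Negating the $\xi_i$ in the support of $\psi_l$ preserves the distribution and negates only $G_l(P,0)$. Hence $\sigma$ is uniform on $\{\pm1\}^j$.

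*Step 1: few signs can be disturbed.* Below, $P'$ ranges over all groups obtained from $P$ by at most $m$ replacements. We take $a$ small and then $k_0$ large.

Set $\delta=6a\sqrt{j/k}$. The expected number of $\xi_i\le\delta$ is at least $k/2+k\delta/3=k/2+2a\sqrt{jk}$, and likewise for $\xi_i\ge-\delta$. By Hoeffding's inequality, with probability at least $1-2e^{-2a^2j}\ge0.99$, we have $|\tau(P')|\le\delta$ for all $P'$.

Gaussian integration by parts gives $|\mathbb E\,\psi_l'(\xi-t)|=|\mathbb E\,\xi\psi_l(\xi-t)|\le1/j$. Also $\mathbb E\,\psi_l'(\xi-t)^2\le4j$. Since $j^3\le k$,
$$\mathbb E\,|\partial_tG_l(P,t)|\le k/j+2\sqrt{kj}\le3k/j.$$
Integrating over $[-\delta,\delta]$ and summing over $l$, we obtain
$$\mathbb E\sum_l\sup_{|t|\le\delta}|G_l(P,t)-G_l(P,0)|\le36a\sqrt{jk}.$$
For fixed $t$, the replacements change the vector $(G_l)_l$ by at most $2m$ in $\ell_1$ norm. By Markov's inequality, with probability at least $0.98$, every $P'$ satisfies
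$$\sum_l|G_l(P',\tau(P'))-G_l(P,0)|\le3602\,a\sqrt{jk}. \tag{5}$$
For small $a$, at most $j/16$ terms of (5) exceed $\sqrt{ak/j}$.

Each $G_l(P,0)$ is a sum of $k$ independent symmetric variables, bounded by $1$ and of variance $\Theta(1/j)$. By the Berry–Esseen theorem,
$$\Pr\big(|G_l(P,0)|\le2\sqrt{ak/j}\big)=O\big(\sqrt a+\sqrt{j/k}\big).$$
By Markov's inequality again, with probability at least $0.99$ this event occurs for at most $j/16$ indices.

Outside these two sets of indices, $G_l(P',\tau(P'))$ has sign $\sigma_l$ and magnitude at least $\sqrt{ak/j}\ge1$. Put $q=\lfloor j/8\rfloor$. Since $m<k/2$, we can choose a constant $\rho$ that bounds all $\|\operatorname{med}(P')\|$ with probability at least $0.99$. We conclude that, with probability at least $0.96$,
$$R_m(P)\subset\bigcup_{Q\ni\sigma}\big(\Psi(Q)+B_\rho\big), \tag{6}$$
where $Q$ ranges over the $q$-dimensional faces of the cube. Neither $\rho$ nor the event we used depends on $\Psi$.

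*Step 2: choosing $\Psi$.* Assign independent standard Gaussian vectors to one vertex of each antipodal pair, and their negatives to the opposite vertices. Extend multilinearly. The resulting map $\Psi$ is odd.

Call $q$-faces $Q_1,\dots,Q_N$ *separated* if the $2N$ faces $\pm Q_p$ are pairwise disjoint. We claim that almost surely no flat of codimension $j$ meets the images of $N=2d$ separated faces.

The vertex values on separated faces are independent. Let $w_p$ be their average on $Q_p$, and condition on the deviations from these averages. Then $\Psi(Q_p)=w_p+S_p$, where $S_p$ is a fixed semialgebraic set of dimension at most $q$, and $(w_1,\dots,w_N)$ has a density. Flats of codimension $j$ form a family of dimension at most $jd$. So the tuples $(w_p)$ for which one flat meets all $N$ images form a semialgebraic set of dimension at most
$$jd+N(d-j+q)<Nd.$$
This set is null. There are finitely many families of faces, so the claim follows.

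Fix such a $\Psi$. By compactness, there is an $\eta>0$ such that no flat of codimension $j$ comes within $\eta$ of the images of $2d$ separated faces. Multiplying $\Psi$ by a large constant, we may assume $\eta>\rho$.

*Step 3: counting.* Fix a flat $F$ of codimension $j$, and call a $q$-face *close* if its image is within $\rho$ of $F$. A maximal separated family of close faces has fewer than $2d$ members. Every close face shares a vertex with one of these members or its negative.

If (6) holds and $R_m(P)$ meets $F$, then $\sigma$ lies on a close face. It is therefore within Hamming distance $2q\le j/4$ of one of at most $4d$ fixed vertices. By Hoeffding's inequality,
$$\Pr\big(R_m(P)\cap F\ne\emptyset\big)\le0.04+4d\,e^{-j/8}.$$
This is at most $1/4$ when $k_0$ is large. ∎

**Theorem 3.** *For all $d$ and $k$,*
$$\frac{\lceil k/2\rceil}{k(d+1)}\ \le\ \beta^*(d,k)\ \le\ \min_{1\le j\le d}\Big(11\sqrt{\frac jk}+\frac{\lceil k/2\rceil}{k(j+1)}\Big). \tag{7}$$
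*In particular, $2(d+1)\beta^*(d,k)\to1$ as $k/d^3\to\infty$. Moreover, for $d\le\exp(k^{1/3}/10)$,*
$$\beta^*(d,k)=\Theta\Big(\frac1d+\frac1{k^{1/3}}\Big).$$

*Proof.* The left side of (7) is (2) for the coordinatewise median. The right side combines Theorem 1, Lemma 1 and $f\le\lceil k/2\rceil$. Taking $j=d$ gives the limit. Taking $j=\min\{d,\lfloor k^{1/3}\rfloor\}$ gives $\beta^*\le1/d+12k^{-1/3}$.

For the matching lower bound, the left side of (7) suffices when $d<k^{1/3}$. It also suffices when $k<k_0$, since $d$ is then bounded. In all other cases, Lemma 2 and Theorem 2 give
$$\beta^*\ge\frac13\min\Big\{a\sqrt{\frac jk},\ \frac1{2j}\Big\}=\Omega(k^{-1/3}),$$
where $j=\lfloor k^{1/3}\rfloor$. ∎

*Remark 2.* The bounds (7) hold for every centrally symmetric distribution with a density. Lemma 1 uses only the symmetry. Theorem 1 uses only that small translations are close in total variation.

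### 2.4 Multi-level Composition

Now let $E_2,\dots,E_L$ be affine equivariant, each combining $n$ outputs of the previous level. There are $n^{L-1}$ groups. We define $\beta$ as before, dividing by $n^{L-1}k$.

**Theorem 4.** *For every $1\le j\le d$,*
$$\beta(E)\le(L-1)\kappa_j+\frac f{k(j+1)^{L-1}}.$$
*For fixed $d$ and $L$, the best breakdown point with a regular first stage tends to $1/(2(d+1)^{L-1})$ as $k\to\infty$.*

*Proof.* Take $F_0,\dots,F_j$ as in Theorem 1, and divide the children of every node evenly into $j+1$ classes. Call a group *prepared* if it has been moved as cheaply as possible onto $F_l$, where $l$ is its own class or that of an ancestor. Each group has at most $L-1$ such targets, fixed in advance. So preparation costs at most $(L-1)(\mathbb E\,c(P,F)+k\eta)$ per group in expectation.

We claim that a node at level $\ell$ can be made to output Lebesgue-almost any value, by replacing $f$ points in at most $\lceil n/(j+1)\rceil^{\ell-1}$ of its groups and preparing the rest. For $\ell=1$ this is the definition of $f$.

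For the inductive step, move all groups below a child of class $l$ onto $F_l$. An affine equivariant estimator stays in any flat containing its inputs, because that flat is the fixed set of an affine reflection. So the child's output $y_i$ lies in $F_l$.

Let $\theta$ be the node's output, and choose $l$ with $\lambda_l(\theta)\ne0$. For almost every $w$, the map (1) is invertible and, by induction, each child of class $l$ can instead output $y_i+w$. The node then outputs $\theta+\lambda_l(\theta)w$. This proves the claim, and the inequality follows.

For the limit, the upper bound comes from $j=d$ and Lemma 1. The lower bound comes from coordinatewise medians followed by Tukey medians, applying Remark 1 at each level. ∎

## 3 Applications

### 3.1 Application 1: Combining $L_1$-Medians

The $L_1$-median minimizes $\Phi(y)=\sum_i\|x_i-y\|$. Moving it to a prescribed point is studied in [15], and its sensitivity in high dimension is exploited in [9]. Theorems 1 and 2 determine how well $L_1$-medians can be combined.

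**Theorem 5.** *Let $k$ be odd and let $E_1$ be the $L_1$-median. For every $d$,*
$$\sup_{E_2}\beta(E)=\Theta\Big(\frac1d+\frac1{(dk)^{1/3}}+\frac1k\Big).$$

*Proof.* The lower bound $\Omega(1/d)$ is (2). The lower bound $1/(3k)$ follows from (c) and Theorem 2 with $m=0$ and $j=1$. We may therefore assume $k$ is large.

*The cost of a point.* For $y\notin P$, let $w(y)$ be the sum of the unit vectors from $y$ to the $x_i$. If we delete $m\ge1$ random terms, the remaining sum has expected squared norm
$$(k-m)+\frac{(k-m)(k-m-1)}{k(k-1)}\big(\|w\|^2-k\big)\le\|w\|^2+m.$$
For $m=\lceil\|w\|\rceil+1$ this is at most $m^2$. So some choice of deleted points leaves a sum of norm at most $m$. Moving those points to $y$ makes $y$ the $L_1$-median, by the subgradient condition. Thus $c(P,\{y\})\le\|w(y)\|+2$, a bound that is trivial if $m>k$.

*The cost of a flat.* Let $F$ be a linear subspace of codimension $j$, and let $z_i$ be the component of $x_i$ normal to $F$. Let $y$ minimize $\Phi$ on $F$. Then $w(y)=\sum_iz_i/\|x_i-y\|$. Changing the signs of the $z_i$ affects neither $y$ nor the denominators, so
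$$\mathbb E\|w(y)\|^2=\mathbb E\sum_i\frac{\|z_i\|^2}{\|x_i-y\|^2}\le k. \tag{8}$$
Taking $j=d$ in Theorem 1 gives
$$\beta(E)\le\frac1{\sqrt k}+\frac2k+\frac{\lceil k/2\rceil}{k(d+1)}. \tag{9}$$
This settles the case $d\le\sqrt k$.

Suppose now that $d>\sqrt k$, and set $j=\lfloor(dk)^{1/3}\rfloor\le d$. Let $\mathcal A$ be the event that all pairwise distances in $P$ lie in $[1.4\sqrt d,\,1.5\sqrt d]$. Chi-square tail bounds give $\Pr(\mathcal A)\ge1-1/k$.

On $\mathcal A$, at most one $x_i$ is closer than $0.7\sqrt d$ to $y$. So the expectation in (8) is at most $2+3kj/d$. Hence $\kappa_j\le2\sqrt{j/(dk)}+4/k$, and Theorem 1 gives the upper bound.

*The remaining lower bound.* Let $\mu=E_1(P)$. On $\mathcal A$, every $x_i$ is within $1.5\sqrt d$ of $\mu$. Every triangle of data points has all its altitudes greater than $\sqrt d$, so any line passes within $\sqrt d/2$ of at most two points.

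Follow a ray from $\mu$ for a distance of at most $\sqrt d/2$. Along it, at least $k-2$ terms of $\Phi$ have second derivative at least $(d/4)/(2\sqrt d)^3=1/(32\sqrt d)$. By convexity, for every $y$ with $r=\|y-\mu\|>0$,
$$\frac{\Phi(y)-\Phi(\mu)}r\ge\frac{k-2}{64\sqrt d}\min\{r,\sqrt d/2\}.$$
If $y$ is the $L_1$-median after $m$ replacements, the left side is at most $2m$. Take $m=\lfloor a\sqrt{jk/d}\rfloor$ for a small absolute $a>0$. Then, on $\mathcal A$, the set $R_m(P)$ lies within $0.1\sqrt{j/k}$ of $\mu$.

Now condition on the residuals as in (c), and bound the Gaussian density by its maximum. For every flat $F$ of codimension $j$ this gives
$$\Pr\big(\operatorname{dist}(\mu,F)\le0.1\sqrt{j/k}\big)\le(0.1\sqrt e)^j<0.17.$$
So Theorem 2 applies, and it gives $\beta(E)=\Omega((dk)^{-1/3})$. ∎

For example, with $d=10$ and $k=1001$, inequality (9) shows that no affine equivariant second stage reaches $0.08$. A second $L_1$-median, which is not affine equivariant, attains about $0.25$.

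### 3.2 Application 2: Discontinuous First Stages

Lemma 1 does not cover a discontinuous first stage such as the MCD. An approximate version of the attack still works. Its hypothesis holds, for fixed $d$, for every $\sqrt k$-consistent estimator.

**Theorem 6.** *Let $A\ge1$ and $D\ge2$, and suppose $\Pr(\|E_1(P)-\bar x\|^2\le Ad/k)\ge1/2$. For every affine equivariant $E_2$, with probability tending to $1$ as $n\to\infty$, an adversary can force $\|E\|\ge D$ by replacing a fraction*
$$O\Big(\frac1d+\Big(\frac{A+\log(Dk)}{k}\Big)^{1/3}\Big)$$
*of the data.*

*Proof.* Put $\Lambda=A+\log(Dk)$. We may assume $\Lambda\le k$. Let $j=\min\{d,\lceil(k/\Lambda)^{1/3}\rceil\}$.

Draw independent groups $P_i$ conditioned on the event in the hypothesis, which involves only residuals. Choose $j$ coordinates on which the part $N'$ of $E_1-\bar x$ has conditional second moment at most $Aj/k$. Write vectors as $(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$ accordingly, and put $W_i''=E_1(P_i)''$.

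Let $v_0,\dots,v_j$ be unit vectors forming a regular simplex in $\mathbb R^j$. Its barycentric coordinates are $\lambda_l(z)=(1+j\,v_l\cdot z)/(j+1)$. With $T=(j+1)D\sqrt k$, define
$$M_l(z)=k^{-1/2}\big(z+T\lambda_l(z)v_l\big).$$
The linear part of $M_l$ has singular values between $k^{-1/2}$ and $(1+T)k^{-1/2}$.

Assign balanced classes $l(i)$, and draw independent $Z_i\sim\mathcal N(v_{l(i)},(1+T)^{-2}I)$. Let $\theta$ be the value of $E_2$ on the points $(Z_i,W_i'')$. Since $\sum_lv_l=0$, some fixed $l$ has $v_l\cdot\theta'\ge0$ with probability at least $1/(j+1)$. On that event $\|M_l\theta'\|\ge D$.

Translate each $P_i$ so that its output becomes $(M_lZ_i,W_i'')$. By equivariance, the composite then returns $(M_l\theta',\theta'')$.

The translation changes only $\bar x'$, which becomes $M_lZ_i-N'$. For $l(i)\ne l$, the vector $M_lZ_i$ is Gaussian with mean $v_{l(i)}/\sqrt k$. Its covariance lies between $(1+T)^{-2}I/k$ and $I/k$. By the chain rule, the relative entropy of such a group with respect to a clean group is at most
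$$H=\log2+j\log(1+T)+1+Aj=O(j\Lambda).$$

Marton's inequality [13] says that a law with relative entropy $H$ with respect to a product of $k$ measures can be coupled with that product so that on average at most $\sqrt{kH/2}$ coordinates differ. Use this coupling independently for each group outside class $l$, and replace class $l$ entirely.

With probability at least $1/(j+1)-o(1)$, the clean sample is then within Hamming distance
$$nk\Big(\sqrt{\frac H{2k}}+\frac1{j+1}+o(1)\Big)$$
of the set $\{\|E\|\ge D\}$. By (a), this distance has fluctuations of order $\sqrt{nk}$. So the same bound holds with probability tending to $1$, after enlarging the $o(1)$ term. Substituting the value of $j$ completes the proof. ∎

## 4 Discussion

At a random sample, the breakdown points of the two stages do not determine that of the composite. One must also know how cheaply the first stage can be steered while it remains bounded.

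**Larger groups can hurt.** With $k=1$ there is no preprocessing, and affine equivariant estimators reach $1/2$. Large groups give more accurate summaries, but they let an adversary control $j$ coordinates of each summary with an $O(\sqrt{j/k})$ fraction of the data. General position of the clean summaries then gives no protection.

**Constants and very high dimension.** The leading constant in Theorem 3 is determined only for $k\gg d^3$. For $d>\exp(k^{1/3}/10)$, our bounds place $\beta^*$ between $1/(3k)$ and $O(k^{-1/3})$, and we do not know its order.

**Robustness and accuracy.** The first stage in Lemma 2 shows that the exponent $1/3$ is sharp, but its displacement may be large and we do not propose it for practical use. We leave open the range of dimensions in which a statistically efficient first stage can attain $k^{-1/3}$.
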